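\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\lfs}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\normone}[1]{\|#1\|_1}
\newcommand{\algname}{\texttt{SIEVE}}

\title{Approximating a Target Distribution that Cannot be Sampled:\\ Tight Bounds for Keyword Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barak and Sabato asked how to reweight a data set to match a distribution that is accessible only through counts, such as those reported by a search engine. Their algorithm requires exact weights of nodes in a hierarchical tree. We determine the cost of the task when the oracle reports only weights of single examples and of keyword conjunctions with at most $r$ negations. Matching the best pruning of size $K$ up to a constant additive error takes $K^{\Theta(\log K/\log\log K)}$ queries if $r=0$. More generally, it takes $K^{\Theta(\log K/\log(r+\log K))}$ queries, until the cost becomes polynomial at $r=K^{\Omega(1)}$. The upper bound assumes nothing about the target or the quality of the tree, and does not depend on the size of the data set.

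The lower bound follows from a general theorem: under a small contamination of the target, $Q$ exact adaptive counts over $n$ keywords, without negations, can be simulated from counts with $O(\log Q\log n)$ bits of precision. This theorem also determines the logarithm of the query complexity of estimating any bounded expectation, up to a factor of $O(\log n)$. In particular, it extends the Linial--Nisan barrier for approximate inclusion--exclusion to randomized adaptive queries of every order. It also shows that drawing a single sample requires $2^{\Omega(n)}$ queries. Thus, approximating a distribution from counts can be far easier than sampling from it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many populations can be counted but not sampled. A search engine reports how many documents contain a list of words, and a medical registry may report how many patients have a list of diagnoses. \citet{BS20} proposed to use such counts to reweight an available data set, so that it can stand in for the population. The data set may be unrelated to the population, and the number of queries should not depend on its size.

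In their model, the data set is organized in a hierarchical tree. The algorithm may request the target weight of a single example, and also the total weight of a node. Their algorithm, \texttt{AWP}, finds a pruning with $K$ nodes and spreads the weight of each node uniformly over its examples. Under an assumption on the tree, called split quality, its error is within a logarithmic factor of that of the best pruning. They leave open how to relax this assumption, and how to handle structures other than a tree.

Node weights are a strong form of access. The two children of a node are disjoint, so a random walk down the tree draws a leaf exactly according to the target, using one query per level. The sets that a search engine counts do not have this structure. The results of different searches overlap, and the data are not partitioned until one excludes keywords. To describe a node at depth $K$, one may need to exclude $K$ keywords, and obtaining its weight by inclusion--exclusion then takes $2^K$ searches.

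This leaves the original question open for the kind of oracle that motivated it. Can a distribution be approximated from overlapping counts, even when these counts do not allow sampling? We study conjunctive keyword queries with at most $r$ negated keywords. The case $r=0$ is plain keyword search. The case $r=K$ includes every node query made by \texttt{AWP} on a tree that splits by keywords.

\textbf{Main results:} We give an algorithm that, for every target and every such tree, competes with the best pruning of size $K$ up to an additive error $\epsilon$ in total variation (Theorem~\ref{thm:upper}). For constant $\epsilon$, it uses
\[
K^{O(\log K/\log(r+\log K))}
\]
queries. We prove a matching lower bound for $r\le K^{1/250}$ (Theorem~\ref{thm:lower}). Hence polynomially many queries suffice if and only if $r=K^{\Omega(1)}$. The lower bound holds for randomized adaptive algorithms that receive exact real answers. With fewer queries, an algorithm can have error $1-o(1)$ even though some pruning has error $o(1)$.

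Exact answers are the main obstacle to proving such a bound, since the low-order digits of a count could reveal a great deal. We show that they do not. Consider any algorithm that makes $Q$ queries without negations over $n$ keywords, and that tolerates a small contamination of the target. Then it can be run on counts that are only accurate to $n^{-O(\log Q)}$ (Theorem~\ref{thm:sim}). This holds for every task, and the precision is optimal up to the constant in the exponent.

As a consequence, the cost of estimating the expectation of any bounded function is governed by the coefficient norm of its best polynomial approximation (Theorem~\ref{thm:stat}). For $r=0$ and a tree of depth $K$ over $K$ keywords, we obtain the following separation.
\begin{center}
\begin{tabular}{ll}
\toprule
Task & Number of queries\\
\midrule
Match the best pruning of size $K$ & at most $K^{O(\log K/\log\log K)}$\\
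Estimate the weight of one given node & at least $2^{\Omega(\sqrt K/\log K)}$\\
Draw one approximate sample & at least $2^{\Omega(K)}$\\
\bottomrule
\end{tabular}
\end{center}
The algorithm therefore cannot sample, and cannot estimate the weights of the nodes. It only uses counts to rule nodes out, and it evaluates the remaining nodes through the weights of their examples.

\subsection*{Related work}

Our setting follows \citet{BS20}. For $r=K$, our algorithm is polynomial, needs no split quality, and replaces their approximation factor by an additive error. However, it makes more than their $K-1$ higher-order queries. Our estimator is a variant of theirs, and a similar one-sided estimator appears in \citet{CR14}. Distribution learning with conditional samples is studied for subcubes by \citet{BLMT23}, and for restricted families of overlapping sets by \citet{KSTV26}. In those models, sampling is part of the oracle.

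\citet{LN90} showed that the intersections of at most $k$ out of $n$ events approximately determine the probability of their union if and only if $k=\Omega(\sqrt n)$. This was sharpened and generalized by \citet{KLS96} and \citet{Sherstov09}. These results limit the order of the intersections, and do not rule out using a few intersections of high order. Indeed, the intersection of all $n$ events may distinguish two distributions that agree on all the others. Coefficient norms of approximating polynomials are studied by \citet{BW17} and \citet{CDL25}. By duality, they describe what can be inferred from approximate counts. To our knowledge, they were not known to constrain randomized adaptive algorithms with exact counts. \citet{BLNRW24} prove a lower bound for estimating a union in a model that permits sampling, where the complexity is polynomial.

Up to complementation, keyword counts are the values of a coverage function, and the target is its M\"obius transform. A target supported on $M$ keyword sets can be recovered with $O(nM)$ exact queries \citep{CH15}; see also \citet{KEBPR24}. Our lower bound shows that no polynomial-query algorithm for this problem tolerates an arbitrary contamination of mass $O(M^{-1/5})$.

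Several of our tools have known origins. Lemma~\ref{lem:sparse} is an inequality of the kind used in population recovery \citep{WY12,LZ15}, and uses the halving idea of that literature. Gaussian noise is used against adaptive measurements by \citet{PW13}. Lemma~\ref{lem:separate} is a $b$-ary form of the relation between the size and the rank of a tree \citep{EH89}. Chebyshev extrapolation is used as in \citet{LN90}.

\section{Setting and Notations}\label{sec:setting}

Let $[n]:=\{1,\ldots,n\}$ be the set of keywords. A \emph{pattern} is a set $z\subseteq[n]$, which we identify with its indicator vector. Logarithms are in base 2, and $\one[\cdot]$ is the indicator of an event.

The data set is a finite set $S$. Each example has a known pattern, which other examples may share. The target is an unknown probability distribution $w^*$ on $S$. The total variation distance of a distribution $w$ from the target is
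\begin{equation}\label{eq:overlap}
\dist(w,w^*):=\tfrac12\normone{w-w^*}=1-\sum_{x\in S}\min\{w(x),w^*(x)\}.
\end{equation}

A \emph{basic query} returns $w^*(x)$ for a chosen $x\in S$. A \emph{literal} requires that a given keyword be present or, if it is negated, that it be absent. A \emph{keyword query} is a conjunction of any number of literals, at most $r$ of which are negated. It returns the total target weight of the examples that satisfy it. A keyword query without negations is \emph{positive}. All answers are exact, and algorithms may be randomized and adaptive.

For a signed measure $p$ on patterns, let $p[I]:=\sum_{z\supseteq I}p(z)$. If $p$ is the distribution of patterns under $w^*$, then the positive query $I$ returns $p[I]$. The conjunction that requires the keywords in $I$ and excludes those in $J$ has weight
\begin{equation}\label{eq:ie}
\sum_{J'\subseteq J}(-1)^{|J'|}\,p[I\cup J'],
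\end{equation}
so it can be computed with $2^{|J|}$ positive queries.

The input includes a binary tree $T$. Each node $v$ holds a non-empty set $\lfs_v\subseteq S$ of size $N_v$, and the root holds $S$. Each internal node is labeled by a keyword. It passes the examples that have this keyword to one child, and the remaining examples to the other. Thus $\lfs_v$ is defined by the literals on the path to $v$. The root has depth 0.

A \emph{pruning} is a set $P$ of nodes that meets every root-to-leaf path exactly once. If $|P|\le K$, then all its nodes have depth less than $K$. For a probability vector $a=(a_v)_{v\in P}$, let $w_{P,a}(x):=a_v/N_v$ for $x\in\lfs_v$. We compete with
\[
\opt_K:=\min_{|P|\le K}\ \min_a\ \dist(w_{P,a},w^*).
\]
The weighting $w_P$ of \citet{BS20} is the special case $a_v=w^*(\lfs_v)$. Thus $\opt_K$ is at most their benchmark. Our lower bound applies to their benchmark as well.

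\section{Simulating Exact Counts}\label{sec:sim}

A standard way to prove a lower bound is to exhibit two distributions with nearly equal counts. This is not enough when answers are exact. For instance, the uniform distributions on patterns of even size and of odd size agree on every positive query except $I=[n]$, where they differ by $2^{1-n}$. One query distinguishes them.

In this section, we construct a random contamination that hides all such differences. It is supported mainly on patterns that lack only a few keywords. Let $H(n,L)$ be the set of patterns that lack at most $L$ keywords, and define
\[
\Lambda(n,L):=\sum_{j=0}^L\binom nj4^j.
\]
We have $|H(n,L)|\le\Lambda(n,L)\le(4n+1)^L$. For $1\le L\le n$, we also have $\Lambda(n,L)\le(4en/L)^L$.

The first lemma shows that a linear combination of few queries cannot cancel out on all of $H(n,L)$. For a multilinear polynomial $g(z)=\sum_Ic_I\prod_{i\in I}z_i$, let $\|g\|:=\sum_I|c_I|$.

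\begin{lemma}\label{lem:sparse}
If $g$ has fewer than $2^{L+1}$ monomials, then $\|g\|\le\Lambda(n,L)\max_{z\in H(n,L)}|g(z)|$.
\end{lemma}
\begin{proof}
Denote the maximum by $\mu$. If $n=0$ or $L=0$, then $g$ has at most one monomial, and $\|g\|=|g(1,\ldots,1)|=\mu$. Otherwise, we use induction on $n$. Write $g=g_0+z_ng_1$, where $g_0$ and $g_1$ do not depend on $z_n$.

Setting $z_n=1$ shows that $|g_0+g_1|\le\mu$ on $H(n-1,L)$. This polynomial has fewer than $2^{L+1}$ monomials, so $\|g_0+g_1\|\le\mu\Lambda(n-1,L)$.

Setting $z_n=0$ shows that $|g_0|\le\mu$ on $H(n-1,L-1)$, and hence $|g_1|\le2\mu$ there. One of $g_0,g_1$ has fewer than $2^L$ monomials. Call it $g_*$. Then $\|g_*\|\le2\mu\Lambda(n-1,L-1)$. Therefore,
\[
\|g\|=\|g_0\|+\|g_1\|\le\|g_0+g_1\|+2\|g_*\|\le\mu\big(\Lambda(n-1,L)+4\Lambda(n-1,L-1)\big)=\mu\Lambda(n,L),
\]
where the last step is Pascal's identity.
\end{proof}

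\begin{theorem}\label{thm:sim}
Let $Q\ge1$ and $\eta,\delta\in(0,1)$, and set
\[
\Lambda:=\Lambda(n,\lfloor\log Q\rfloor),\qquad\tau:=\frac{\eta\delta^2}{4\Lambda^3}.
\]
There is a random distribution $\rho$ on patterns, whose law depends only on $n,Q,\delta$, with the following property. For every algorithm $\cA$ that makes at most $Q$ positive queries, there is an algorithm $\tilde\cA$ that makes at most $Q$ positive queries, such that for every distribution $p$ and every function $\Psi$ with
\[
|\Psi(I)-p[I]|\le\tau\quad\text{for all }I\ne\emptyset,
\]
the following two random variables are within total variation distance $\delta$:
\begin{itemize}
\item the output of $\cA$, when $\rho$ is drawn once and all queries are answered exactly according to $(1-\eta)p+\eta\rho$;
\item the output of $\tilde\cA$, when each query $I$ is answered by $\Psi(I)$.
\end{itemize}
\end{theorem}
\begin{proof}
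Let $H:=H(n,\lfloor\log Q\rfloor)$ and $s:=\delta/(4\Lambda^2)$. Draw independent $\xi_z\sim N(0,s^2)$ for $z\in H$. Let $\tilde\rho$ be the signed measure that puts mass $1/(2|H|)+\xi_z$ on each $z\in H$, and adds to the empty pattern the mass needed to make the total equal to 1. This last term does not affect $\tilde\rho[I]$ for $I\ne\emptyset$.

If $|\xi_z|\le1/(2|H|)$ for all $z$, then $\tilde\rho$ is a distribution, and we set $\rho:=\tilde\rho$. Otherwise, let $\rho$ be the point mass at the empty pattern. By Markov's inequality and a union bound, the second case has probability at most $2|H|^2s\le\delta/2$.

Extend $\cA$ arbitrarily to answers that are not consistent with any distribution. We may assume that it makes exactly $q:=\min\{Q,2^n-1\}$ queries, all distinct and non-empty. The algorithm $\tilde\cA$ draws $\tilde\rho$ by itself and runs $\cA$, answering query $I$ by
\[
Y'(I):=(1-\eta)\Psi(I)+\eta\tilde\rho[I].
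\]
Except with probability $\delta/2$, the exact answers are $Y(I):=(1-\eta)p[I]+\eta\tilde\rho[I]$. It thus suffices to show that the transcripts under $Y$ and $Y'$ are within distance $\delta/2$. We may fix the internal randomness of $\cA$.

First, consider a fixed sequence $I_1,\ldots,I_q$ of distinct non-empty queries. The two answer vectors are Gaussian, with a common covariance matrix $C$. Their means differ by a vector $\Delta$ with $\|\Delta\|_\infty\le\tau$. For $c\in\mathbb R^q$, let $g(z):=\sum_tc_t\prod_{i\in I_t}z_i$. By Lemma~\ref{lem:sparse},
\[
c^\top Cc=\eta^2s^2\sum_{z\in H}g(z)^2\ge\Big(\frac{\eta s\normone c}{\Lambda}\Big)^2.
\]
Hence $C$ is invertible, and
\begin{equation}\label{eq:mahal}
\Delta^\top C^{-1}\Delta=\max_{c\ne0}\frac{(c^\top\Delta)^2}{c^\top Cc}\le\Big(\frac{\tau\Lambda}{\eta s}\Big)^2.
\end{equation}
Given the first $t-1$ answers, answer $t$ is Gaussian under both $Y$ and $Y'$, with the same variance $\sigma_t^2$ and with means that differ by some $e_t$. Both $\sigma_t$ and $e_t$ depend only on $I_1,\ldots,I_t$. The Cholesky factorization of $C$ gives $\sum_te_t^2/\sigma_t^2=\Delta^\top C^{-1}\Delta$.

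Now let the queries be adaptive. Since $I_1,\ldots,I_t$ are functions of the first $t-1$ answers, the conditional law of answer $t$ is the same as if these queries had been fixed in advance. By the chain rule, the KL divergence between the transcripts is $\frac12\E\sum_te_t^2/\sigma_t^2$. Eq.~\eqref{eq:mahal} bounds this sum for every sequence of queries. By Pinsker's inequality, the total variation distance is at most
\[
\frac{\tau\Lambda}{2\eta s}=\frac{2\tau\Lambda^3}{\eta\delta}=\frac\delta2.\qedhere
\]
\end{proof}

In other words, exact positive queries can be replaced by statistical queries in the sense of \citet{Kearns98}. Applying the theorem to two distributions, with $\delta=1/8$ and $\Psi(I)=p[I]$ for both, gives the following form.

\begin{corollary}\label{cor:two}
If $|p[I]-p'[I]|\le\eta/(256\Lambda^3)$ for all $I\ne\emptyset$, then the outputs of any algorithm with at most $Q$ positive queries on $(1-\eta)p+\eta\rho$ and on $(1-\eta)p'+\eta\rho$ are within total variation distance $1/4$.
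\end{corollary}

\section{Main result: the \algname\ algorithm}\label{sec:main}

The \algname\ algorithm is listed in Alg.~\ref{alg:sieve}. Its inputs are the tree $T$, a pruning size $K\ge2$, the number of allowed negations $0\le r\le K$, and $\epsilon,\delta\in(0,1)$. It uses the parameters
\begin{equation}\label{eq:params}
\begin{aligned}
&G:=\lceil4K/\epsilon\rceil,&&\lambda:=\lceil\log G\rceil+1,&&b:=\max\{\lambda,\lfloor r/\lambda\rfloor\},\\
&\ell:=\min\{i\in\mathbb N: b^i>G\},\quad&&B:=(2bK)^\ell,\quad&&m:=\lceil8\epsilon^{-2}\ln(2KBG/\delta)\rceil.
\end{aligned}
\end{equation}

Call a node \emph{light} if its target weight is less than $1/G$. The first stage builds a list $V$ of candidate nodes, level by level, and discards only light nodes. Whenever a level has $B$ candidates, the algorithm finds more than $G$ of them that are contained in disjoint short conjunctions. One of these conjunctions has weight less than $1/G$, so the candidate inside it is light. The final list may contain many light nodes, which the algorithm does not try to identify.

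The second stage uses only basic queries. For a node $v$ and $a\in[0,1]$, define its \emph{overlap}
\[
o_v(a):=\sum_{x\in\lfs_v}\min\{w^*(x),a/N_v\}.
\]
By Eq.~\eqref{eq:overlap}, $\dist(w_{P,a},w^*)=1-\sum_{v\in P}o_v(a_v)$. Given independent uniform examples $x_1,\ldots,x_m\in\lfs_v$, an unbiased estimator of $o_v(a)$ is
\begin{equation}\label{eq:est}
\hat o_v(a):=\frac1m\sum_{i=1}^m\min\{N_vw^*(x_i),a\}.
\end{equation}
For $a=w^*(\lfs_v)$, this is an affine function of the discrepancy estimator of \citet{BS20}. Since we cannot obtain $w^*(\lfs_v)$, we optimize over $a$ instead.

Call a pair $(P,a)$ \emph{feasible} if $|P|\le K$, all strict ancestors of nodes of $P$ are in $V$, and $a$ is a probability vector whose entries are multiples of $1/G$.

\begin{algorithm}[t]
\caption{\algname: Reweighting a data set using keyword queries}\label{alg:sieve}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} A tree $T$; $K\ge2$; $0\le r\le K$; $\epsilon,\delta\in(0,1)$.
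\STATE {\bfseries Output:} A pruning $P$ with $|P|\le K$, and a probability vector $a$.
\STATE Set the parameters by Eq.~\eqref{eq:params}; $V_0\leftarrow\{\text{the root of }T\}$.
\FOR{$j=1,\ldots,K-1$}
\STATE $V_j\leftarrow$ the children of the nodes in $V_{j-1}$.
\WHILE{$|V_j|\ge B$}
\STATE Find $U\subseteq V_j$ and conjunctions $(C_u)_{u\in U}$ as in Lemma~\ref{lem:separate}.
\STATE Obtain the weight of each $C_u$, by one query if $b>\lambda$, and by Eq.~\eqref{eq:ie} otherwise.
\STATE Remove from $V_j$ a node $u\in U$ whose conjunction has the least weight.
\ENDWHILE
\ENDFOR
\STATE $V\leftarrow V_0\cup\cdots\cup V_{K-1}$.
\STATE For each $v\in V$, query $m$ uniform examples from $\lfs_v$ and define $\hat o_v$ by Eq.~\eqref{eq:est}.
\STATE For $v\notin V$, let $\hat o_v\equiv0$.
\STATE Return a feasible pair $(P,a)$ that maximizes $\sum_{v\in P}\hat o_v(a_v)$.
\end{algorithmic}
\end{algorithm}

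\begin{theorem}\label{thm:upper}
For every data set, tree and target, the output $(P,a)$ of \algname\ satisfies
\[
\dist(w_{P,a},w^*)\le\opt_K+\epsilon
\]
with a probability at least $1-\delta$. The total number of queries is at most
\[
G^{O(\log G/\log(r+\log G))}\cdot\ln(2/\delta),\qquad\text{where }G=\lceil4K/\epsilon\rceil.
\]
The running time is polynomial in this bound, if arithmetic operations, accessing a node and its size, and drawing a uniform example from a node take unit time.
\end{theorem}

The next theorem shows that for constant $\epsilon$, the exponent is optimal up to a constant factor. This holds even for algorithms with unlimited computation that may output any distribution on $S$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for all sufficiently large $K$ and all $0\le r\le K^{1/250}$, there are a data set and a tree with the following property. For every algorithm that makes at most
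\[
K^{c\log K/\log(r+\log K)}
\]
basic and keyword queries and outputs a distribution $\hat w$ on $S$, there is a target $w^*$ such that:
\begin{itemize}
\item some pruning $P$ with $|P|\le K$ has $\dist(w_P,w^*)\le K^{-1/20}$;
\item $\E[\dist(\hat w,w^*)]\ge1-K^{-1/20}$.
\end{itemize}
\end{theorem}

For $r>K^{1/250}$ and constant $\epsilon$, the bound of Theorem~\ref{thm:upper} is polynomial in $K$. Both theorems are proved in the next section.

\section{Analysis}\label{sec:analysis}

We start with the upper bound. The following lemma provides the short conjunctions used by \algname.

\begin{lemma}\label{lem:separate}
Let $b\ge2$ and $\ell\ge0$ be integers. Let $X$ be a set of at least $(2bK)^\ell$ nodes, all at the same depth, which is less than $K$. Then one can find in polynomial time a set $U\subseteq X$ of size $b^\ell$, and for each $u\in U$ a conjunction $C_u$ of at most $b\ell$ literals from the path to $u$, such that any two of these conjunctions contain opposite literals.
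\end{lemma}
\begin{proof}
We use induction on $\ell$. For $\ell=0$, take any node of $X$ and the empty conjunction.

For $\ell\ge1$, call a node \emph{large} if its subtree contains at least $(2bK)^{\ell-1}$ members of $X$. The root is large. Let $v_1,\ldots,v_s$ be the large nodes that have no large child. None of them is an ancestor of another.

We claim that $s\ge b$. If $\ell=1$, these nodes are exactly the members of $X$, and the claim holds. If $\ell\ge2$, then no member of $X$ is large. Hence each member of $X$ lies in the subtree of a non-large child of a large node. The large nodes lie on the paths to $v_1,\ldots,v_s$, so there are at most $sK$ of them. Therefore $(2bK)^\ell\le|X|\le2sK(2bK)^{\ell-1}$, which gives $s\ge b$.

Apply the induction hypothesis in the subtree of each of $v_1,\ldots,v_b$, and let $U$ be the union of the resulting sets. For $u\in U$ in the subtree of $v_i$ and for each $i'\in[b]\setminus\{i\}$, add to $C_u$ the literal at which the path to $v_i$ leaves the path to $v_{i'}$. This adds at most $b-1$ literals. Two nodes in the same subtree are separated by the induction hypothesis, and two nodes in different subtrees are separated by the added literals.
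\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In each iteration of the inner loop, the $b^\ell>G$ conjunctions are disjoint. Thus the removed node $u$ has a conjunction of weight less than $1/G$. All of $\lfs_u$ satisfies $C_u$, so $u$ is light. Descendants of a light node are light. It follows that every node of depth less than $K$ that is not in $V$ is light. In addition, $V$ contains all the ancestors of its members, and $|V|\le KB$.

Each term in Eq.~\eqref{eq:est} is in $[0,a]$. By Hoeffding's inequality, for $a>0$ the event $|\hat o_v(a)-o_v(a)|>a\epsilon/4$ has probability at most $2e^{-m\epsilon^2/8}\le\delta/(KBG)$. For $a=0$ there is no error. By a union bound, with a probability at least $1-\delta$ this event occurs for no $v\in V$ and no multiple $a$ of $1/G$. Assume this henceforth. Since $\sum_va_v=1$, every feasible pair satisfies
\begin{equation}\label{eq:unif}
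\Big|\sum_{v\in P}\hat o_v(a_v)-\sum_{v\in P\cap V}o_v(a_v)\Big|\le\epsilon/4.
\end{equation}

Let $(P^*,a^*)$ attain $\opt_K$. We turn it into a feasible pair $(P',a')$ in two steps. First, replace every node of $P^*\setminus V$ by its highest ancestor that is not in $V$, which may be the node itself, and merge the corresponding masses. This does not increase the size of the pruning, and it leaves $P^*\cap V$ unchanged. The nodes of $P^*\setminus V$ are light, so their total overlap was at most $K/G$.

Second, round all masses down to multiples of $1/G$, and give the remainder to an arbitrary node. Each $o_v$ is non-decreasing and 1-Lipschitz, so this loses at most $K/G$. Hence
\[
\sum_{v\in P'\cap V}o_v(a'_v)\ge1-\opt_K-2K/G\ge1-\opt_K-\epsilon/2.
\]
Applying Eq.~\eqref{eq:unif} to $(P',a')$ and to the output, we get that the total overlap of the output is at least $1-\opt_K-\epsilon$. This proves the error bound.

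Next, we count queries. Since $2^\lambda>G$, we have $\ell\le\lambda$. If $b>\lambda$, then $b\ell\le b\lambda\le r$, so each $C_u$ is a valid query. If $b=\lambda$, then Eq.~\eqref{eq:ie} uses at most $2^{\lambda\ell}\le(4G)^\ell$ positive queries. Each level starts with at most $2B$ nodes. The total is therefore at most
\[
2KB\cdot b^\ell(4G)^\ell+KBm=G^{O(\ell)}\ln(2/\delta),
\]
where we used $b\le G$. Moreover, $r+\log G\le(b+2)\lambda\le b^3$, so
\[
\ell\le1+\frac{\log G}{\log b}\le\frac{2\log G}{\log b}\le\frac{6\log G}{\log(r+\log G)}.
\]

Lastly, the maximization is done by dynamic programming over $V$ and its children. The best value of a node $v$, with at most $k$ pieces and mass $a$, is the larger of two options. The first is $\hat o_v(a)$. The second, available if $v\in V$ is internal and $k\ge2$, is the best sum of the values of its children over all divisions of $k$ and $a$. This takes time polynomial in $|V|$, $K$ and $G$.
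\end{proof}

We turn to the lower bound. The hard target puts almost all of its weight on the blocks of a hidden partition of the keywords. A small additional mass, spread over much larger patterns, cancels the contribution of these blocks to every count up to a tiny error. Theorem~\ref{thm:sim} then hides this error.

The cancellation uses the following standard extrapolation formula, which is proved in Appendix~\ref{app:cheb}. Denote by $\beta_t$ the distribution of a pattern that contains each keyword independently with probability $t$. Note that $\beta_t[I]=t^{|I|}$.

\begin{lemma}\label{lem:cheb}
For every integer $D\ge1$, there are $t_0,\ldots,t_D\in[\frac1{800D^2},\frac12]$ and reals $\alpha_0,\ldots,\alpha_D$ such that
\[
\sum_j\alpha_j=1,\qquad\sum_j|\alpha_j|\le1.02,\qquad\Big|\sum_j\alpha_jt_j^i\Big|\le2^{-D}\ \text{ for all integers }i\ge1.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
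Define
\[
M:=\lfloor K^{1/3}\rfloor,\quad h:=r+\lceil\log M\rceil,\quad k:=\Big\lfloor\frac{\log M}{18\log h}\Big\rfloor,\quad n:=Mk,
\]
\[
D:=h^4,\qquad\eta:=M^{-1/5},\qquad Q:=M^{k-2}.
\]
All inequalities below are for sufficiently large $K$, uniformly in $r\le K^{1/250}$. We have $800\le h\le M^{1/80}$. Thus $4\le k\le h$ and $D\le M^{1/20}$. Moreover, $Q\ge M^{k/2}\ge K^{c\log K/\log(r+\log K)}$ for an absolute constant $c>0$. It suffices to consider algorithms that make at most $Q$ queries.

Let $S:=\{0,1\}^n\times[QM]$, where the example $(z,i)$ has pattern $z$. Let $T$ be the complete tree that tests the keywords $1,\ldots,n$ in order. Take $t_j,\alpha_j$ from Lemma~\ref{lem:cheb}. Since $t_j\ge h^{-9}$, we have
\[
\mu_j:=Mt_j^k\ge\sqrt M.
\]

Let $\Pi$ be a partition of $[n]$ into $M$ blocks of size $k$. Regard the blocks as patterns, and let $u_\Pi$ be the uniform distribution on them. Let $X_\Pi(z)$ be the number of blocks contained in $z$. Let $\phi_j(z)$ be the value $1-X_\Pi(z)/\mu_j$, clipped to the interval $[-\eta,\eta]$. Define
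\[
\nu_\Pi(z):=\sum_j\big(\eta|\alpha_j|+\alpha_j\phi_j(z)\big)\beta_{t_j}(z).
\]
This measure is non-negative, and its mass is at most $2.04\eta$. Let $p_\Pi$ be the distribution obtained from $(1-3\eta)(u_\Pi+\nu_\Pi)$ by adding the missing mass to the empty pattern.

\medskip
\textbf{Claim 1}: Let $\Psi(I):=(1-3\eta)\sum_j(\eta|\alpha_j|+\alpha_j)t_j^{|I|}$. For every $\Pi$ and every $I\ne\emptyset$,
\[
|p_\Pi[I]-\Psi(I)|\le2^{1-D}.
\]

\textbf{Proof of Claim 1}: Let $\bar\nu_\Pi$ be defined like $\nu_\Pi$, but without clipping. For a block $y$, the probability under $\beta_{t_j}$ that a pattern contains both $y$ and $I$ is $t_j^{k+|I\setminus y|}$. Therefore,
\[
u_\Pi[I]+\bar\nu_\Pi[I]=\sum_j(\eta|\alpha_j|+\alpha_j)t_j^{|I|}+\frac1M\sum_{y\in\Pi}\Big(\one[I\subseteq y]-\sum_j\alpha_jt_j^{|I\setminus y|}\Big).
\]
By Lemma~\ref{lem:cheb}, each term in the sum over $y$ is zero if $I\subseteq y$, and has absolute value at most $2^{-D}$ otherwise.

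It remains to bound the effect of clipping. The blocks are disjoint, so under $\beta_{t_j}$ the variable $X_\Pi$ is binomial with mean $\mu_j$. By the Chernoff bound, clipping occurs with probability at most $2e^{-\eta^2\mu_j/3}\le2e^{-M^{1/10}/3}$. It changes the value by at most $M$. Hence
\[
\normone{\nu_\Pi-\bar\nu_\Pi}\le2.04\,Me^{-M^{1/10}/3}\le2^{-D},
\]
where the last step uses $D\le M^{1/20}$. This proves Claim 1.

\medskip
We now define a random target. Apply Theorem~\ref{thm:sim} with $2^rQ$ queries, contamination $\eta$ and $\delta=1/M$, and let $\rho$ be the resulting random distribution. Draw $\Pi$ uniformly at random, and draw a uniform index $i_z\in[QM]$ for each pattern $z$. All these choices are independent. The pattern distribution of the target is $(1-\eta)p_\Pi+\eta\rho$. Its component $(1-\eta)(1-3\eta)u_\Pi$ is spread uniformly over the set $F$ of examples whose pattern is a block. All the remaining mass of each pattern $z$ is placed on the single example $(z,i_z)$.

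\medskip
\textbf{Claim 2}: Every such target has a pruning $P$ with $|P|\le K$ and $\dist(w_P,w^*)\le4\eta$.

\textbf{Proof of Claim 2}: Split all strict ancestors of the $M$ leaves that correspond to blocks. The resulting pruning has at most $Mn+1\le K$ nodes, and contains these leaves. Both $w_P$ and $w^*$ dominate the uniform component on $F$, whose mass is at least $1-4\eta$. Claim 2 follows from Eq.~\eqref{eq:overlap}.

\medskip
\textbf{Claim 3}: For every algorithm $\cA$ with at most $Q$ queries, $\E[\dist(\hat w,w^*)]\ge1-4\eta-5/M$, where the expectation is also over the target.

\textbf{Proof of Claim 3}: Let $\cA_0$ run $\cA$, answering every basic query by 0 without consulting the oracle, and answering every keyword query by Eq.~\eqref{eq:ie}. It outputs the resulting distribution $\hat w_0$, together with the set $R$ of examples in the basic queries. Then $\cA_0$ makes at most $2^rQ$ positive queries, and $|R|\le Q$.

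We have $\log(2^rQ)\le h^2$ and $\log(4n+1)\le2h$. Thus the parameters of Theorem~\ref{thm:sim} satisfy $\Lambda\le2^{2h^3}$ and
\[
\tau\ge\tfrac14M^{-3}2^{-6h^3}\ge2^{-7h^3}\ge2^{1-D}.
\]
The function $\Psi$ does not depend on $\Pi$. By Claim 1 and Theorem~\ref{thm:sim}, for every $\Pi$ the law of $(\hat w_0,R)$ is within distance $1/M$ of one fixed law.

A given pattern is a block of $\Pi$ with probability at most $M/\binom nk\le M^{1-k}$. It follows that
\[
\mathbb P[R\cap F\ne\emptyset]\le QM^{1-k}+\frac1M=\frac2M,\qquad\E[\hat w_0(F)]\le M^{1-k}+\frac1M\le\frac2M.
\]
The run of $\cA_0$ is independent of the indices $i_z$. Hence $R$ contains an example of the form $(z,i_z)$ with probability at most $Q/(QM)=1/M$.

If $R$ contains no such example and is disjoint from $F$, then all the zero answers were correct, and $\hat w=\hat w_0$. Therefore $\E[\hat w(F)]\le5/M$. Since $w^*(F)\ge1-4\eta$ and $\dist(\hat w,w^*)\ge w^*(F)-\hat w(F)$, Claim 3 follows.

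\medskip
By averaging, some fixed target satisfies the bound of Claim 3. Since $4\eta+5/M\le K^{-1/20}$, this and Claim 2 prove the theorem.
\end{proof}

For $r=0$, the proof also applies to sparse recovery. The pattern distribution is within distance $4M^{-1/5}$ of the uniform distribution on $M$ patterns, over at most $M\log M$ keywords. Nonetheless, with $M^{o(\log M/\log\log M)}$ exact queries, any output distribution gives these patterns an expected mass of $o(1)$. Without the contamination, $O(nM)$ queries recover them all \citep{CH15}.

\section{Other Estimation Tasks}\label{sec:other}

A reweighted data set is typically used to estimate expectations under the target. We now characterize the cost of estimating an expectation directly from positive queries. By Eq.~\eqref{eq:ie}, allowing $r$ negations changes this cost by a factor of at most $2^r$.

Let $f:\{0,1\}^n\to[0,1]$. Denote by $Q_\epsilon(f)$ the least $Q\ge1$ such that some algorithm with at most $Q$ positive queries estimates $\E_pf$ to within $\epsilon$, with a probability at least $2/3$, for every distribution $p$. Denote by $W_\epsilon(f)$ the minimum of $\sum_{I\ne\emptyset}|c_I|$ over the polynomials $g(z)=\sum_Ic_I\prod_{i\in I}z_i$ that satisfy $|g-f|\le\epsilon$ on $\{0,1\}^n$.

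\begin{theorem}\label{thm:stat}
For every $f:\{0,1\}^n\to[0,1]$ and $\epsilon\in(0,1)$,
\[
Q_{2\epsilon}(f)\le1+\frac{3W_\epsilon(f)^2}{\epsilon^2}\qquad\text{and}\qquad W_{2\epsilon}(f)\le\frac{512}{\epsilon}\,(4n+1)^{3\log Q_\epsilon(f)}.
\]
The first bound is attained by a non-adaptive algorithm.
\end{theorem}
\begin{proof}
For the first bound, let $g$ attain $W:=W_\epsilon(f)$. If $W=0$, output $c_\emptyset$. Otherwise, draw $I\ne\emptyset$ with probability $|c_I|/W$. Then $c_\emptyset+W\,\mathrm{sign}(c_I)\,p[I]$ has mean $\E_pg$ and variance at most $W^2$. By Chebyshev's inequality, the average of $\lceil3W^2/\epsilon^2\rceil$ independent copies is within $\epsilon$ of $\E_pg$ with a probability at least $2/3$. In that case it is within $2\epsilon$ of $\E_pf$.

For the second bound, let $\Lambda:=\Lambda(n,\lfloor\log Q_\epsilon(f)\rfloor)$ and $W:=512\Lambda^3/\epsilon$. Assume for contradiction that $W_{2\epsilon}(f)>W$. Then $f$ is outside the closed convex set of functions $g+e$ with $\sum_{I\ne\emptyset}|c_I|\le W$ and $\|e\|_\infty\le2\epsilon$. Some signed measure strictly separates $f$ from this set. Its total mass is zero, because $c_\emptyset$ is unrestricted. After scaling, it equals $p-p'$ for two distributions with disjoint supports, and the separation reads
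\[
\E_pf-\E_{p'}f>4\epsilon+W\max_{I\ne\emptyset}|p[I]-p'[I]|.
\]
The left-hand side is at most 1, so the maximum is less than $1/W$. Thus Corollary~\ref{cor:two} applies with $\eta=\epsilon/2$.

The contamination changes each expectation by at most $\epsilon/2$. Hence, with a probability at least $2/3$, the estimate on the first target is at least $\E_pf-3\epsilon/2$. With a probability at least $2/3$, the estimate on the second target is at most $\E_{p'}f+3\epsilon/2$. These ranges are disjoint, so the two outputs are at distance at least $1/3$. This contradicts Corollary~\ref{cor:two}.
\end{proof}

For constant errors, the theorem determines $\log Q$ up to a factor of $O(\log n)$. Appendix~\ref{app:tight} shows that adaptivity can gain this factor, so it cannot be removed.

We conclude with the two lower bounds in the table of Section~\ref{sec:intro}. The probability that a pattern is non-empty is the probability of a union of $n$ events. Its complement is the weight of one node of the complete tree.

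\begin{theorem}\label{thm:union}
Consider algorithms that make positive queries over $n$ keywords.
\begin{itemize}
\item Deciding whether the pattern is non-empty with probability at most $0.02$ or at least $0.98$, with success probability $2/3$, requires $2^{\Omega(\sqrt n/\log n)}$ queries.
\item Producing a random pattern whose law is within total variation distance $1/3$ of the target pattern distribution requires $2^{\Omega(n)}$ queries.
\end{itemize}
On the data set $\{0,1\}^n\times[4^n]$, both bounds hold also if basic queries are allowed.
\end{theorem}
\begin{proof}
We use Corollary~\ref{cor:two} with $\eta=0.01$, and assume that $n$ is large and $Q\le2^n$.

For the first part, apply Lemma~\ref{lem:cheb} with $D:=\lfloor\sqrt{n/4000}\rfloor$. Let $A:=\sum_{\alpha_j>0}\alpha_j=1+\sum_{\alpha_j<0}|\alpha_j|$, so that $1\le A\le1.01$. Define the distributions
\[
p:=\frac1A\Big(\beta_0+\sum_{\alpha_j<0}|\alpha_j|\beta_{t_j}\Big),\qquad p':=\frac1A\sum_{\alpha_j>0}\alpha_j\beta_{t_j},
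\]
where $\beta_0$ is the point mass at the empty pattern. Then $|p[I]-p'[I]|\le2^{-D}$ for all $I\ne\emptyset$. We have $p(\emptyset)\ge0.99$. Since $nt_j\ge5$, we have $p'(\emptyset)\le e^{-5}\le0.01$. The contaminated targets thus fall in the two cases to be distinguished, and the outputs of a correct algorithm are at distance at least $1/3$. By Corollary~\ref{cor:two}, $2^{-D}>\eta/(256\Lambda^3)$. Since $\Lambda\le(4n+1)^{\log Q}$, we get $\log Q=\Omega(\sqrt n/\log n)$.

For the second part, let $p$ and $p'$ be uniform on the patterns of even and of odd size. Their counts differ by at most $2^{1-n}$. On the contaminated targets, a correct algorithm outputs a pattern of even size with probability at least $0.99-\frac13$ and at most $0.01+\frac13$, respectively. The gap exceeds $0.3$, so $2^{1-n}>\eta/(256\Lambda^3)$. Since $\Lambda\le(4en/L)^L$ for $L=\lfloor\log Q\rfloor\ge1$, and $\Lambda=1$ for $L=0$, we get $L=\Omega(n)$.

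To allow basic queries, place the weight of each pattern on one of its $4^n$ examples, chosen uniformly and independently. Answering all basic queries by 0 then changes a run with probability at most $Q/4^n\le2^{-n}$. Both gaps remain larger than $1/4$.
\end{proof}

For comparison, $n^{O(\sqrt n)}$ non-adaptive queries suffice for the first task \citep{LN90}, and $2^n$ queries determine the pattern distribution.

\section{Conclusions}

We determined, up to a constant in the exponent, how many keyword queries are needed to match the best pruning of a given tree. Without negations the cost is quasi-polynomial, although sampling is exponentially hard. The lower bounds all follow from one simulation theorem, which reduces exact adaptive counts to counts of limited precision.

Two questions remain open. Our algorithm competes with the prunings of the input tree, and we have not determined the cost of competing with all keyword trees of size $K$. For the probability of a union, logarithmic factors in the exponent still separate the upper and lower bounds.

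\begin{thebibliography}{99}

\bibitem[Barak and Sabato(2020)]{BS20}
N.~Barak and S.~Sabato. Approximating a target distribution using weight queries. arXiv:2006.13636, 2020.

\bibitem[Blanc et~al.(2023)]{BLMT23}
G.~Blanc, J.~Lange, A.~Malik, and L.-Y.~Tan. Lifting uniform learners via distributional decomposition. In \emph{STOC}, 2023.

\bibitem[Bogdanov and Williamson(2017)]{BW17}
A.~Bogdanov and C.~Williamson. Approximate bounded indistinguishability. In \emph{ICALP}, 2017.

\bibitem[Bringmann et~al.(2024)]{BLNRW24}
K.~Bringmann, K.~G.~Larsen, A.~Nusser, E.~Rotenberg, and Y.~Wang. Approximating Klee's measure problem and a lower bound for union volume estimation. arXiv:2410.00996, 2024.

\bibitem[Canonne and Rubinfeld(2014)]{CR14}
C.~Canonne and R.~Rubinfeld. Testing probability distributions underlying aggregated data. In \emph{ICALP}, 2014.

\bibitem[Chakrabarty and Huang(2015)]{CH15}
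D.~Chakrabarty and Z.~Huang. Recognizing coverage functions. \emph{SIAM Journal on Discrete Mathematics}, 29(3), 2015.

\bibitem[Chattopadhyay et~al.(2025)]{CDL25}
A.~Chattopadhyay, Y.~Dahiya, and S.~Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. Preprint, 2025.

\bibitem[Ehrenfeucht and Haussler(1989)]{EH89}
A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Information and Computation}, 82(3), 1989.

\bibitem[Kahn et~al.(1996)]{KLS96}
J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16(4), 1996.

\bibitem[Kang et~al.(2024)]{KEBPR24}
J.~S.~Kang, Y.~E.~Erginbas, L.~Butler, R.~Pedarsani, and K.~Ramchandran. Learning to understand: identifying interactions via the M\"obius transform. In \emph{NeurIPS}, 2024.

\bibitem[Kearns(1998)]{Kearns98}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

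\bibitem[Kleinberg et~al.(2026)]{KSTV26}
J.~Kleinberg, A.~Saberi, X.~Tan, and G.~Velegkas. Learning distributions from multiple data providers. arXiv:2607.24732, 2026.

\bibitem[Linial and Nisan(1990)]{LN90}
N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4), 1990.

\bibitem[Lovett and Zhang(2015)]{LZ15}
S.~Lovett and J.~Zhang. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. In \emph{STOC}, 2015.

\bibitem[Price and Woodruff(2013)]{PW13}
E.~Price and D.~P.~Woodruff. Lower bounds for adaptive sparse recovery. In \emph{SODA}, 2013.

\bibitem[Sherstov(2009)]{Sherstov09}
A.~A.~Sherstov. Approximate inclusion-exclusion for arbitrary symmetric functions. \emph{Computational Complexity}, 18(2), 2009.

\bibitem[Wigderson and Yehudayoff(2012)]{WY12}
A.~Wigderson and A.~Yehudayoff. Population recovery and partial identification. In \emph{FOCS}, 2012.

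\end{thebibliography}

\appendix

\section{Limitations of the simulation}\label{app:tight}

The following lemma gives functions with $\log W_{1/3}(f)=\Omega(\log Q_{1/6}(f)\cdot\log n)$. Thus the factor $\log n$ in Theorem~\ref{thm:stat} is necessary. The proof of that theorem bounds $W_{2\epsilon}(f)$ by $1/\tau$, so the precision $n^{-O(\log Q)}$ in Theorem~\ref{thm:sim} cannot be relaxed to $n^{-o(\log Q)}$ either.

\begin{lemma}
Let $n=L^2$, where $L$ is a sufficiently large power of two. There is $f:\{0,1\}^n\to\{0,1\}$ with $Q_{1/6}(f)=2^{O(L)}$ and $W_{1/3}(f)=2^{\Omega(L\log L)}$.
\end{lemma}
\begin{proof}
Divide the keywords into $L$ groups of size $L$. Let $Z$ be the set of patterns that lack exactly one keyword from each group, so $|Z|=L^L$. We first show that every $f:\{0,1\}^n\to\{0,1\}$ that vanishes outside $Z$ has $Q_{1/6}(f)=2^{O(L)}$.

Let $U=(U_1,\ldots,U_L)$, where $U_j$ is a non-empty subset of group $j$. Let $E(U)$ be the event that the set of missing keywords is contained in $\bigcup_jU_j$ and meets every $U_j$. By inclusion--exclusion,
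\[
p(E(U))=\sum_{J\subseteq[L]}(-1)^{L-|J|}\,p\Big[\,[n]\setminus\bigcup_{j\in J}U_j\Big],
\]
which takes $2^L$ positive queries.

Start with each $U_j$ equal to its whole group, and abort with probability $1-p(E(U))$. While some $U_j$ has more than one element, halve the first such set. The two halves define tuples $U'$ and $U''$, whose events are disjoint subsets of $E(U)$. Move to $U'$ with probability $p(E(U'))/p(E(U))$, move to $U''$ with the analogous probability, and otherwise abort. After $L\log L$ steps, $E(U)$ consists of a single pattern in $Z$. The probabilities telescope, so each $z\in Z$ is reached with probability $p(z)$. Return $f(z)$, or 0 after an abort. The result is in $[0,1]$ and has mean $\E_pf$, so averaging a constant number of runs suffices.

We now choose $f$. By Hoeffding's inequality and a union bound over the $2^n$ monomials, there are signs $\chi:Z\to\{-1,1\}$ such that
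\[
\Big|\sum_{z\in Z}\chi(z)\prod_{i\in I}z_i\Big|\le\Gamma:=\sqrt{2(n+2)|Z|}\qquad\text{for all }I\subseteq[n].
\]
Let $f:=(1+\chi)/2$ on $Z$, and $f:=0$ elsewhere. Let $g$ attain $W_{1/3}(f)$. Its constant coefficient is $g(\emptyset)$, which has absolute value at most $1/3$. Therefore,
\[
\big(W_{1/3}(f)+\tfrac13\big)\Gamma\ge\sum_{z\in Z}\chi(z)g(z)\ge\sum_{z\in Z}\chi(z)f(z)-\frac{|Z|}3\ge\frac{|Z|}6-\frac\Gamma2.
\]
Hence $W_{1/3}(f)=\Omega(\sqrt{|Z|/n})=2^{\Omega(L\log L)}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}

\begin{proof}
Let $t_0:=1/(800D^2)$. Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and define
\[
\psi(t):=\mathsf T_D\Big(\frac{1/2+t_0-2t}{1/2-t_0}\Big).
\]
The extremal points of $\mathsf T_D$ give points $t_0<t_1<\cdots<t_D=1/2$ with $\psi(t_j)=(-1)^j$. Let $\alpha_j$ be the value at 0 of the Lagrange basis polynomial of $t_j$. Then $\sum_j\alpha_jg(t_j)=g(0)$ for every polynomial $g$ of degree at most $D$. In particular, $\sum_j\alpha_j=1$, and $\sum_j\alpha_jt_j^i=0$ for $1\le i\le D$.

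Since 0 lies to the left of all the points, $\alpha_j$ has sign $(-1)^j$. Also,
\[
1\le\frac{1+2t_0}{1-2t_0}\le1+8t_0\le\cosh(4\sqrt{t_0}).
\]
Using $\mathsf T_D(\cosh x)=\cosh(Dx)$ and $\cosh x\le e^{x^2/2}$, we obtain
\[
\sum_j|\alpha_j|=\psi(0)=\mathsf T_D\Big(\frac{1+2t_0}{1-2t_0}\Big)\le\cosh(4D\sqrt{t_0})\le e^{8D^2t_0}=e^{0.01}\le1.02.
\]
Lastly, for $i>D$ we have $|\sum_j\alpha_jt_j^i|\le1.02\cdot2^{-i}\le2^{-D}$.
\end{proof}

\end{document}
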